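\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\STAB}{\mathrm{STAB}}

\begin{document}
\title{Limits of Stability Formulas for Barrier Mode Parallel Systems with Heterogeneous Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job with a start barrier needs all of its workers at the same moment, but may hand them back one at a time. When all tasks are exponential with a common rate, a single weighted sum of the arrival rates certifies the stability of $s$ workers serving such jobs. We ask how well any formula can describe the rates that the best non-preemptive scheduler sustains when job classes differ in both their parallelism and their task distribution.

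We assume Poisson arrivals and task times that are iid within each class, with finite means. We give a linear formula that is accurate to a factor of $\log_2(s+1)$, and to $\ln\ln s+12$ for exponential tasks, with or without redundancy. In the worst case, both factors are optimal among linear formulas up to additive constants. Our main construction limits nonlinear formulas as well. With hyperexponential tasks and $2^{O(n\log n)}$ identical workers, the rescaled stability region approximates, to any fixed accuracy, the independent set polytope of any given $n$-vertex graph. For $s$ given in binary, capacity is therefore NP-hard to approximate within $(\log s)^{1-\delta}$ for every fixed $\delta>0$, while a factor of $O(\log s)$ is attainable in polynomial time.
\end{abstract}

\section{Introduction}

Consider a pool of $s$ identical {\bf workers} that receives {\bf jobs}, each made up of $k\le s$ {\bf tasks}. In {\bf Barrier Execution Mode (BEM)} the tasks of a job have to be launched together on $k$ idle workers. A {\bf 1-barrier} system releases each worker when its own task ends, whereas a {\bf 2-barrier} system keeps all $k$ until the job is over. A redundant, or {\bf $(s,k,l)$}, job is over once $l$ of its tasks have finished, and the others are then cancelled.

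Walker and Fidler~\cite{wf} analyze these systems under service in order of arrival. Suppose that 1-barrier jobs with $k_j$ tasks arrive at rate $\lambda_j$, and that all tasks are exponential with rate $\mu$. Their waiting time bounds then apply under the stability condition
\begin{equation}
\sum_j \lambda_j\,\frac{H_s-H_{s-k_j}}{\mu}<1,
\label{eq:wf}
\end{equation}
where $H_r$ is the $r$th harmonic number. For 1-barrier $(s,k,l)$ jobs they report no simple closed form and solve a Markov chain. They also show, for two barriers, that bimodal task times can change the stability limit considerably.

Condition~\eqref{eq:wf} is a {\bf load formula}: each class has a fixed cost per job, and the costs add up. One would like such a formula for a shared cluster, in which every class has its own task distribution and the scheduler may reorder jobs. Failing that, one would like an efficient algorithm that computes the capacity.

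This paper determines how far either goal can be reached. With two barriers, an elementary load formula is within a factor of $2$ of the true stability region. With one barrier, the best factor that can be guaranteed is $\ln\ln s+O(1)$ for exponential tasks and $\log_2 s+O(1)$ for general tasks. In particular, if each class in~\eqref{eq:wf} is given its own rate, then a scheduler can exceed the condition by a factor of $\ln\ln s-O(1)$ in some systems, and by no more than $\ln\ln s+12$ in any.

We then show that the classes of a 1-barrier system can conflict according to an arbitrary graph. Adjacent classes have to take turns, while any set of pairwise non-adjacent classes can run together, each at nearly the rate it would have alone. The workers are interchangeable, and the graph is encoded only in the task distributions. It follows that, unless $\mathrm{P}=\mathrm{NP}$, no algorithm polynomial in the binary description of the system improves the factor $O(\log s)$ to $(\log s)^{1-\delta}$. These results concern the best scheduler, and they hold whether or not it knows the task times. We make no hardness claim about service in order of arrival.

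\subsection{Systems with Barriers and Conflicts}

\subsubsection{Queues with Simultaneous Starts}
Green~\cite{green80} analyzed the exponential queue in which customers seize several servers and free them separately, and showed that other service orders can improve its waiting times~\cite{green81}. Schaack and Larson~\cite{schaack} added priorities with cutoffs. Jobs with two barriers are also known as multiserver jobs, see~\cite{grosof}. Wu et al.~\cite{wu} study deterministic jobs whose memory use grows until they end, which is a 1-barrier job with time reversed. They find the maximum start rate for identical jobs and give bounds for several types. We know of no earlier bounds matching ours for heterogeneous start-barrier jobs.

\subsubsection{Systems with Conflict Graphs}
If queues conflict according to a given graph, their stability region is its independent set polytope~\cite{te}. Capacity is known to be intractable for radio networks~\cite{arikan}, and for processes whose activities need several named resources at once~\cite{bo}. These are the closest predecessors of our hardness result. In those models the conflicts are built in through distinct links or resources. A BEM system has only one resource.

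\subsubsection{Separated Time Scales}
The idea of making jobs interact selectively by giving them widely separated frequencies comes from the job shop constructions of Feige and Scheideler~\cite{fs}. Mastrolilli and Svensson~\cite{ms} combined it with a reduction from graph coloring. Those constructions use many distinct machines and chains of operations. For a single resource, Das and Sun~\cite{das} prove superconstant hardness of approximation using precedence constraints. Our jobs are independent and start only once. Nested schedules like ours also occur in triangle scheduling~\cite{durr}, which admits a quasi-polynomial approximation scheme.

\section{Stability with Heterogeneous Jobs}
\label{sec:stability}

There are finitely many classes. Jobs of class $j$ arrive as a Poisson process of rate $\lambda_j$. Each has $k_j$ tasks with iid positive service times of finite mean, of which $l_j$ must finish. All arrival processes and service times are independent. A scheduler may reorder jobs and leave workers idle, but it may not interrupt a job. We assume $s\ge3$ and write $\E_j$ for expectation over a job of class $j$.

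Let $h(u)$ be the number of workers that a job holds $u$ time units after its start. This function is non-increasing and right-continuous. For an integer $q\ge1$, let $Q_{[q]}$ be the length of time during which $h\ge q$. A job of class $j$ can start exactly when fewer than
\begin{equation*}
g_j=s-k_j+1
\end{equation*}
workers are busy. We call $g_j$ its {\bf threshold}. If simultaneous starts are ordered arbitrarily, every schedule has the following property.
\begin{itemize}
\item[(B)] From the start of a job with threshold $g$ onward, the jobs started before it hold at most $g-1$ workers in total.
\end{itemize}

\begin{definition}[Stability regions]
A schedule is rate stable if, almost surely, $o(t)$ jobs are waiting at time $t$. The region $\Lambda^+$ is the closure of the set of vectors $\lambda\ge0$ that admit a rate stable schedule. This schedule may depend on all arrival and service times.

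The region $\Lambda^-$ is the closure of the set of $\lambda\ge0$ for which some blind scheduler makes the system regenerate from the empty state with finite mean cycle length. A blind scheduler may randomize and knows the classes, but has no advance knowledge of arrival or service times.
\end{definition}

If cycles have finite mean, the cycle in progress at time $t$ has length $o(t)$. Hence $\Lambda^-\subseteq\Lambda^+$. We prove all inner bounds for $\Lambda^-$ and all outer bounds for $\Lambda^+$, so every result applies to both regions.

\begin{definition}[Load formula]
A vector $\omega\ge0$ is a load formula with gap $\kappa$ for a region $\Lambda$ if
\begin{equation*}
\{\lambda\ge0:\omega\cdot\lambda\le1\}\subseteq\Lambda\subseteq\{\lambda\ge0:\omega\cdot\lambda\le\kappa\}.
\end{equation*}
\end{definition}

Tab.~\ref{tab:gaps} lists the gaps derived in this section, together with the lower bounds of Section~\ref{sec:lower}.

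\begin{table}
\caption{Worst-case gap of the best load formula}
\label{tab:gaps}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}\hline
$s$ workers & at least & at most\\ \hline\hline
2-barrier, general & $1$ & $2$\\ \hline
1-barrier, exponential & $\ln\ln s-O(1)$ & $\ln\ln s+12$\\ \hline
1-barrier, general & $\log_2 s-O(1)$ & $\log_2(s+1)$\\ \hline
\end{tabular}
\end{table}

\subsection{Necessary Conditions for Stability}

\begin{lemma}[Job averages]
\label{lem:avg}
Let $\phi\ge0$ be an integrable function of a job's class and service times. Under a rate stable schedule, almost surely,
\begin{equation*}
\frac1t\sum_{J\text{ started by }t}\phi(J)\longrightarrow\sum_j\lambda_j\E_j[\phi],
\end{equation*}
and the jobs started by time $t$ all end by time $t+o(t)$.
\end{lemma}
\begin{proof}
The strong law of large numbers gives this limit for the jobs that have arrived by $t$, and hence the upper bound. For the lower bound, replace $\phi$ by $\min\{\phi,M\}$, so that the $o(t)$ waiting jobs are negligible, and let $M\to\infty$. The last claim holds because the maximum of $N$ iid integrable variables is almost surely $o(N)$.
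\end{proof}

At most $s$ workers are busy at any time. Also, by (B), two jobs with thresholds at most $q$ cannot each hold $q$ or more workers at the same time. Lemma~\ref{lem:avg} therefore shows that every $\lambda\in\Lambda^+$ satisfies
\begin{align}
\sum_j\lambda_j\,\E_j\Bigl[\int_0^\infty h(u)\,du\Bigr]&\le s,\label{eq:volume}\\
\sum_{j:\,g_j\le q}\lambda_j\,\E_j[Q_{[q]}]&\le1\qquad(q=1,2,\dots).\label{eq:excl}
\end{align}

\subsection{Sufficient Conditions for Stability}

A {\bf round} is a blind procedure that draws on an unlimited supply of jobs, and that begins and ends with all workers idle. Suppose it has mean duration $\tau\in(0,\infty)$ and starts $N_j$ jobs of class $j$, with $\E[N_j]<\infty$. Its rate vector is then $(\E[N_j]/\tau)_j$. Let $\Lambda^0$ be the closure of the set of nonnegative vectors dominated by convex combinations of such rate vectors. This set is convex.

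\begin{lemma}[Rounds]
\label{lem:round}
$\Lambda^0\subseteq\Lambda^-$.
\end{lemma}
\begin{proof}
Concatenating rounds approximates any convex combination. It is thus enough to treat one round and a vector $\lambda$ with $\lambda_j\tau<\E[N_j]$ whenever $\lambda_j>0$.

Repeat the round forever, each time using only the jobs present at its beginning. Replace missing jobs by dummies, for which the scheduler samples service times and reserves workers. Between rounds, the vector of queue lengths follows the Markov chain $q'=(q-N)^++A$. Here $A$ counts the arrivals during a round, $\E[A_j]=\lambda_j\tau$, and the pairs $(N,A)$ are iid. Starting from zero, $q_j$ after $r$ rounds has the distribution of
\begin{equation*}
\max_{1\le m\le r}\Bigl\{A_j^{(m)}+\sum_{i<m}\bigl(A_j^{(i)}-N_j^{(i)}\bigr)\Bigr\}.
\end{equation*}
By the strong law, the supremum over all $m$ is finite. The distributions of the chain are therefore tight.

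If $\lambda_j>0$, a round with $N_j\ge1$ and no arrivals has positive probability. The chain is thus irreducible on the states reachable from zero, and tightness makes it positive recurrent. Returns to zero are regenerations, and Wald's identity gives a finite mean cycle length.
\end{proof}

Each of our rounds makes $O(M)$ starts and then waits for the workers to drain. That wait is at most the maximum of $O(M)$ integrable service times, so its mean is $o(M)$ as $M\to\infty$.

A {\bf timetable} is a periodic, locally finite set of times, called epochs, each labeled with one class. The {\bf virtual load} $Z_t$ at an epoch $t$ is the number of workers that would be busy at $t$ in an unlimited pool, had an independent job of the labeled class started at every earlier epoch.

\begin{lemma}[Timetables]
\label{lem:table}
Suppose that the epochs of class $j$ have frequency $f_j$, and that $\Prob[Z_t\ge g_j]\le\eta_j\le1$ at each of them. Then $((1-\eta_j)f_j)_j\in\Lambda^0$.
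\end{lemma}
\begin{proof}
Follow the timetable for $M$ periods, skipping each epoch at which the job cannot start, and then drain. If the same service times are used in both systems, the actual load never exceeds the virtual load. Each epoch of class $j$ is therefore used with probability at least $1-\eta_j$. Let $M\to\infty$.
\end{proof}

We will bound virtual loads with one estimate. Suppose that certain epochs lie at least $d$ before $t$ and at least $p$ apart. Suppose also that each launches, on average, at most $m$ exponential tasks of mean $\theta$. These tasks contribute at most
\begin{equation}
\sum_{r\ge0}m\,e^{-(d+rp)/\theta}\le m\Bigl(1+\frac\theta p\Bigr)e^{-d/\theta}
\label{eq:geom}
\end{equation}
to $\E[Z_t]$.

\subsection{Stability with Two Barriers}

The standard volume argument settles this case up to a factor of $2$. Let $D$ be the duration of a job, and put $\omega_j=\E_j[D]/\lfloor s/k_j\rfloor$. The {\bf greedy round} for class $j$ starts $M$ jobs of that class, each as early as possible. Until its last start, $\lfloor s/k_j\rfloor$ jobs are running, so its mean duration is at most $M\omega_j+o(M)$. By Lemma~\ref{lem:round}, $\omega\cdot\lambda\le1$ implies $\lambda\in\Lambda^-$. Since $\lfloor s/k_j\rfloor\ge s/(2k_j)$, inequality~\eqref{eq:volume} gives $\omega\cdot\lambda\le2$ on $\Lambda^+$.

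\subsection{Stability with One Barrier}

From here on, all systems have a start barrier only. We charge a job for the fraction of its own threshold that it occupies:
\begin{equation}
b_j=\E_j\Bigl[\int_0^\infty\min\Bigl\{1,\frac{h(u)}{g_j}\Bigr\}\,du\Bigr].
\label{eq:b}
\end{equation}

\begin{theorem}[General tasks]
\label{th:general}
In every 1-barrier system, $b$ is a load formula with gap $\log_2(s+1)$.
\end{theorem}
\begin{proof}
Until the last start of the greedy round for class $j$, at least $g_j$ workers are busy. The integrands in~\eqref{eq:b}, summed over the running jobs, are then at least $1$. The round therefore has mean duration at most $Mb_j+o(M)$. By Lemma~\ref{lem:round}, $b\cdot\lambda\le1$ implies $\lambda\in\Lambda^-$.

Now take any schedule and any time, and list the running jobs in the order of their starts. Let the $i$th hold $h_i$ workers and have threshold $g^{(i)}$. Put $S_i=h_1+\dots+h_i$ and $S_0=0$. Property (B) gives $g^{(i)}\ge1+S_{i-1}$. Since $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$,
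\begin{equation*}
\sum_i\min\Bigl\{1,\frac{h_i}{g^{(i)}}\Bigr\}\le\sum_i\log_2\frac{1+S_i}{1+S_{i-1}}\le\log_2(s+1).
\end{equation*}
Integrate over time and apply Lemma~\ref{lem:avg}.
\end{proof}

A large gap requires jobs that need most of the pool. If $k_j\le(1-\beta)s$ for all $j$, then $g_j>\beta s$, and~\eqref{eq:volume} shows that $b$ has gap $1/\beta$.

\subsection{Stability of Exponential $(s,k,l)$ Classes}

\begin{theorem}[Exponential tasks]
\label{th:exp}
If the tasks of each class $j$ are exponential with rate $\mu_j$, then $b$ has gap $\ln\ln s+12$ for all choices of $k_j$ and $l_j$.
\end{theorem}
\begin{proof}
For $k_j-l_j<r\le k_j$, a job of class $j$ holds exactly $r$ workers for a mean time of $1/(r\mu_j)$. Its mean total worker time is thus $l_j/\mu_j$, as in~\cite{wf}, and
\begin{equation}
\mu_jb_j=\sum_{r=k_j-l_j+1}^{k_j}\frac1{\max\{r,g_j\}}.
\label{eq:bexp}
\end{equation}
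Let $\lambda\in\Lambda^+$ and $a_j=\max\{g_j,\,k_j-l_j+1\}$. If $a_j>s/8$, then $b_j\le8l_j/(s\mu_j)$. By~\eqref{eq:volume}, these classes contribute at most $8$ to $b\cdot\lambda$.

Consider the remaining classes, which all have $k_j>7s/8$. Put $U(q)=\ln(s/(2q))$. For integers $q$ with $a_j\le q\le s/8$,
\begin{equation}
\mu_j\E_j[Q_{[q]}]=\sum_{r=q}^{k_j}\frac1r\ge U(q)>1.
\label{eq:U}
\end{equation}
Terms with $r<a_j$ occur in~\eqref{eq:bexp} only if $a_j=g_j$, and they sum to at most $1$. Hence $\mu_jb_j\le2+\ln(s/a_j)\le U(a_j)+3$.

Let $Y(u)$ be the sum of $\lambda_j/\mu_j$ over the remaining classes with $U(a_j)\ge u$. Apply~\eqref{eq:excl} and~\eqref{eq:U} with $q$ equal to the largest $a_j$ in this sum. This gives $Y(u)\le1/\max\{1,u\}$. Also $Y(u)=0$ for $u>\ln s$. The remaining classes therefore contribute at most
\begin{equation*}
3Y(0)+\int_0^{\ln s}Y(u)\,du\le4+\ln\ln s.\qedhere
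\end{equation*}
\end{proof}

\begin{corollary}
\label{cor:wf}
For exponential classes without redundancy, $\omega_j=(H_s-H_{s-k_j})/\mu_j$ is a load formula with gap $\ln\ln s+12$.
\end{corollary}
\begin{proof}
In the greedy round, the mean time between starts is at most $\sum_{r=g_j}^s1/(r\mu_j)=\omega_j$. This gives the inner bound. Comparing $\mu_j\omega_j=\sum_{r=1}^{k_j}1/(r+g_j-1)$ with~\eqref{eq:bexp} shows that $\omega_j\le b_j$, which gives the outer bound.
\end{proof}

\section{Lower Bounds for Load Formulas}
\label{sec:lower}

Let $\omega$ be any load formula for $\Lambda^-$ or $\Lambda^+$. Applying~\eqref{eq:excl} to class $j$ alone, with $q=g_j$, shows that $\omega_j\ge\E_j[Q_{[g_j]}]$. Its gap therefore satisfies
\begin{equation}
\kappa\ge\omega\cdot\lambda\ge\sum_j\lambda_j\,\E_j[Q_{[g_j]}]\quad\text{for all }\lambda\in\Lambda^-.
\label{eq:witness}
\end{equation}
We make this sum large by running fast classes while the last tasks of slower and wider classes finish. None of the systems constructed below uses redundancy.

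\subsection{Two-Point Task Service Times}

\begin{theorem}
\label{th:twopoint}
For every $s$ there is a 1-barrier system with two-point task distributions in which every load formula has gap at least $\log_2s-O(1)$.
\end{theorem}
\begin{proof}
We may assume $s\ge8$. Let $n=\lfloor\log_2s\rfloor-1$, and for the classes $j=2,\dots,n$ put
\begin{gather*}
m_j=2^j(1-1/j),\qquad\Delta_j=2^{j-1}/j^2,\\
g_j=\lceil m_j-\Delta_j\rceil,\qquad T_j=n^{n-j}.
\end{gather*}
Then $k_j=s-g_j+1>s/2\ge m_j$. A task of class $j$ is long, with service time $T_j$, with probability $m_j/k_j$. Otherwise it takes time $1/2$. We have
\begin{equation*}
\sum_{i=2}^{j-1}m_i\le2^j\Bigl(1-\frac1{j-1}\Bigr)\le m_j-2\Delta_j\le g_j-\Delta_j.
\end{equation*}

The epochs of class $j$ are the multiples of $T_j$ that are not multiples of $nT_j$. Their frequency is $(1-1/n)/T_j$. At such an epoch $t$, all earlier short tasks have ended. So have the long tasks of every class $i\ge j$, because $T_i$ divides both $t$ and their start times. Each class $i<j$ has at most one job still running.

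Thus $Z_t$ is a sum of independent Bernoulli variables, with mean at most $g_j-\Delta_j$ and variance at most $2^j$. Chebyshev's inequality gives
\begin{equation*}
\Prob[Z_t\ge g_j]\le\eta_j:=\min\{1,\,4j^42^{-j}\}.
\end{equation*}
A job with fewer than $g_j$ long tasks has fewer than $m_j-\Delta_j$ of them, which also has probability at most $\eta_j$. Hence $\E_j[Q_{[g_j]}]\ge(1-\eta_j)T_j$. The $\eta_j$ are summable, so Lemma~\ref{lem:table} and~\eqref{eq:witness} yield
\begin{equation*}
\kappa\ge\Bigl(1-\frac1n\Bigr)\sum_{j=2}^n(1-\eta_j)^2=n-O(1).\qedhere
\end{equation*}
\end{proof}

\subsection{Exponential Task Service Times}

\begin{theorem}
\label{th:explower}
For every $s$ there is a 1-barrier system with exponential tasks of class-dependent rates in which every load formula has gap at least $\ln\ln s-O(1)$.
\end{theorem}
\begin{proof}
Let $n=\lfloor(\ln s)^{1/3}\rfloor$. For $1\le i\le j\le n$ put
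\begin{gather*}
g_j=\lceil se^{-j^3}\rceil,\qquad v_{ij}=i^3+j,\\
y_j=(j+1)^{-3}-(j+2)^{-3}.
\end{gather*}
Telescoping gives $\sum_{j\ge i}y_j\le(i+1)^{-3}$ and
\begin{equation*}
\sum_{j\ge i}(j-i)y_j\le\sum_{r>i}(r+1)^{-3}\le\frac{1}{2(i+1)^2}.
\end{equation*}
Consequently
\begin{equation}
\sum_{j=i}^ny_jv_{ij}\le\frac{i^3+i+(i+1)/2}{(i+1)^3}<1.
\label{eq:room}
\end{equation}

We build a timetable of period $1$. For $i=n,n-1,\dots,1$ we choose a rate $\mu_i$, a margin $\delta_i>0$, and $y_i\mu_i$ epochs per period. We require that $2se^{-\mu_i\delta_i}\le e^{-n}/n$, and that for every epoch $t$ of class $i$
\begin{itemize}
\item[(a)] each earlier epoch of a class $j\ge i$ lies at least $v_{ij}/\mu_j$ before $t$, and
\item[(b)] each later epoch of a class $j>i$ lies at least $\delta_i$ after $t$.
\end{itemize}
Suppose the classes $j>i$ have been placed. On the circle of length $1$, they exclude finitely many arcs of total length at most $\sum_{j>i}y_j(v_{ij}+\mu_j\delta_i)$. By~\eqref{eq:room}, we can fix $\delta_i$ so small that the remaining arcs have total length greater than $y_iv_{ii}$. Cut these arcs into pieces of length $v_{ii}/\mu_i$, discarding one remainder per arc. If $\mu_i$ is a sufficiently large multiple of $1/y_i$, there are at least $y_i\mu_i$ pieces and $2se^{-\mu_i\delta_i}\le e^{-n}/n$. Place the epochs at the midpoints of $y_i\mu_i$ pieces.

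Let $t$ be an epoch of class $i$. By (a) and~\eqref{eq:geom}, a class $j\ge i$ contributes at most $2se^{-v_{ij}}\le2g_ie^{-j}$ to $\E[Z_t]$. By (b), a class $j<i$ contributes at most $2se^{-\mu_j\delta_j}\le e^{-n}/n$. Hence $\E[Z_t]\le5e^{-i}g_i$. By Markov's inequality, Lemma~\ref{lem:table} applies with $\eta_i=\min\{1,5e^{-i}\}$.

Finally, $g_j\le2se^{-j^3}$ and $k_j\ge s/2$, so
\begin{equation*}
\mu_j\E_j[Q_{[g_j]}]\ge\ln(k_j/g_j)\ge j^3-2.
\end{equation*}
Since $y_jj^3=3/j+O(j^{-2})$, inequality~\eqref{eq:witness} gives
\begin{equation*}
\kappa\ge\sum_{j=1}^n(1-\eta_j)\,y_j\,(j^3-2)=3\ln n-O(1),
\end{equation*}
which is $\ln\ln s-O(1)$.
\end{proof}

Together with Corollary~\ref{cor:wf}, this determines the worst-case gap of~\eqref{eq:wf} with class-dependent rates up to an additive constant.

\section{BEM Systems with a Prescribed Conflict Graph}
\label{sec:graph}

Let $G$ be a graph on $\{1,\dots,n\}$. Its {\bf independent set polytope} $\STAB(G)$ is the convex hull of the indicator vectors of its independent sets. It contains every nonnegative vector dominated by one of its points. We now construct a system whose stability region has almost this shape.

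Class $j$ will have a time scale $T_j$ that grows quickly with $j$, and a threshold $g_j$ that shrinks quickly. Consider a population of tasks that last about $T_j$ and moderately outnumber $g_j$. It blocks class $j$. It is too small to block a class $i<j$, whose threshold is much higher. A class $i>j$ can wait for it to drain at negligible cost, because $T_i$ is much longer. Such tasks therefore obstruct class $j$ alone, and a faster class can be made to conflict with $j$ by producing them as stragglers.

\subsection{System Model}

Fix $\varepsilon\in(0,1)$. Choose a positive integer $L$ with $1/L+6e^{-L}\le\varepsilon/2$, and put $W=\lceil2e^{L^2}\rceil\le3e^{L^2}$. These constants depend only on $\varepsilon$. Let
\begin{equation*}
C=\max\{n,\,W,\,\lceil50/\varepsilon\rceil\},\qquad B=C^3,\qquad R=C^6.
\end{equation*}
As $C\ge50$, we have $e^C\ge R^2$. There is one class for each vertex, with
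\begin{equation*}
s=R^{2n},\quad g_j=R^{2n-j},\quad k_j=s-g_j+1,\quad T_j=B^j.
\end{equation*}
We also write $T_0=1$. For each edge $\{i,j\}$ with $i<j$, let
\begin{equation*}
m_{ij}=B\,g_j\,T_i/T_j.
\end{equation*}
This is an integer with $B\le m_{ij}\le g_j$.

Each task of class $i$ independently receives one of the following types, and is then exponential with the stated mean.
\begin{itemize}
\item With probability $Wg_i/k_i$ it is a {\bf main task}, with mean $T_i/L^2$.
\item For each neighbor $j>i$, with probability $6m_{ij}/k_i$ it is a {\bf $j$-straggler}, with mean $T_j$.
\item Otherwise it is a {\bf short task}, with mean $1/s$.
\end{itemize}
These are valid probabilities because $(W+6n)g_1\le7Cs/R\le s/2\le k_i$. The tasks of each class are thus iid and hyperexponential. For fixed $\varepsilon$, all parameters are rational and can be computed from $G$ in polynomial time. We measure arrival rates in the units $x_j=T_j\lambda_j$.

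\subsection{Bounds on the Stability Region}

\begin{lemma}[Adjacent classes take turns]
\label{lem:outer}
If $\lambda\in\Lambda^+$, then $x\in(1+\varepsilon)\STAB(G)$.
\end{lemma}
\begin{proof}
Call a job of class $i$ {\it typical} if $h(T_i)\ge g_i$ and if $h(T_j)\ge m_{ij}$ for every neighbor $j>i$. These are at most $n$ conditions. Each asks a binomial variable to reach a level of at least $B$. The mean of that variable is at least twice the level, because $We^{-L^2}\ge2$ and $6/e>2$. By Chebyshev's inequality each condition fails with probability at most $2/B$. A job is therefore typical with probability at least $1-2n/B$.

Take a rate stable schedule and consider the typical jobs started by time $t$. To such a job of class $j$, started at time $u$, assign the window $(u-T_j,u]$ that {\it precedes} its start. By (B), two typical jobs of class $j$ start more than $T_j$ apart, so their windows are disjoint. Let $A_j\subseteq(-T_n,t]$ be the union of these windows. By Lemma~\ref{lem:avg}, its length satisfies
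\begin{equation}
\liminf_{t\to\infty}|A_j|/t\ge(1-2n/B)\,x_j.
\label{eq:windows}
\end{equation}

Let $i<j$ be adjacent, and fix a window $(u-T_j,u]$ of class $j$. Each typical job of class $i$ that starts in its interior still holds at least $m_{ij}$ workers at time $u$. By (B), there are fewer than $g_j/m_{ij}=T_j/(BT_i)$ such jobs. Their windows have total length at most $T_j/B$. Any other window of class $i$ can meet the fixed window only inside $(u-T_i,u]$, which also has length at most $T_j/B$. Summing over the windows of class $j$ gives
\begin{equation*}
|A_i\cap A_j|\le\frac2B\,|A_j|.
\end{equation*}

Let $A_j'$ be $A_j$ with the sets $A_i$ of all neighbors $i<j$ removed. Then $|A_j'|\ge(1-2n/B)|A_j|$. For every time $u$, the set $\{j:u\in A_j'\}$ is independent. Averaging over $u\in(-T_n,t]$ shows that
\begin{equation*}
\bigl(|A_j'|/(t+T_n)\bigr)_j\in\STAB(G).
\end{equation*}
Together with~\eqref{eq:windows}, this yields $(1-2n/B)^2x\in\STAB(G)$. The claim follows from $2n/B\le2/C^2$ and $(1-2/C^2)^{-2}\le1+\varepsilon$, and it extends to the closure $\Lambda^+$.
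\end{proof}

\begin{lemma}[Non-adjacent classes run together]
\label{lem:inner}
If $x\in(1-\varepsilon)\STAB(G)$, then $\lambda\in\Lambda^-$.
\end{lemma}
\begin{proof}
Since $\Lambda^0$ is convex, it suffices to obtain the rates $(1-\varepsilon)/T_j$ simultaneously for all $j$ in an independent set $I$.

Put $\alpha=1+1/L$. For an integer $N$, let $\nu_r=\lfloor N/B^r\rfloor\bmod B$ be its $r$th digit in base $B$. The time $\alpha N$ is an epoch of class $j\in I$ if
\begin{gather*}
\nu_0=\dots=\nu_{j-1}=0,\qquad\nu_j\ne0,\\
\nu_r<B-C\quad\text{for }0\le r\le n.
\end{gather*}
This timetable is periodic. The epochs of class $j$ are at least $\alpha T_j$ apart, and their frequency is
\begin{equation*}
f_j\ge\frac{1-(nC+1)/B}{\alpha T_j}\ge\frac{1-2/C}{\alpha T_j}.
\end{equation*}

Fix an epoch $t$ of class $j$, so that $t/\alpha$ is a multiple of $B^j$. Every epoch $\alpha N$ has $\nu_{j-1}<B-C$, and hence $N\bmod B^j<(B-C)B^{j-1}$. All earlier epochs therefore lie at least $d=CT_{j-1}$ before $t$.

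Say that a task has {\it scale} $r$ if it is a main task of class $r$ or an $r$-straggler. By~\eqref{eq:geom}, the main tasks of class $r$ contribute at most $2Wg_re^{-d/T_r}$ to $\E[Z_t]$. The $r$-stragglers of a class $i$ contribute at most
\begin{equation*}
6m_{ir}(1+T_r/T_i)\,e^{-d/T_r}\le12Bg_r\,e^{-d/T_r}.
\end{equation*}
Since $2W+12nB\le14C^4$, scale $r$ contributes at most $14C^4g_re^{-d/T_r}$ in total. We now add up three parts.

{\it Scales other than $j$.} For $r>j$ we have $g_r=g_jR^{-(r-j)}$. For $r<j$ we have $d/T_r=CB^{j-1-r}\ge C(j-r)$, so
\begin{equation*}
g_re^{-d/T_r}\le g_j(Re^{-C})^{j-r}\le g_jR^{-(j-r)}.
\end{equation*}
Together these scales contribute at most $28C^4g_j/(R-1)\le g_j/C$.

{\it Scale $j$.} Since $I$ is independent and contains $j$, no class in the timetable has $j$-stragglers. Earlier epochs of class $j$ lie at least $\alpha T_j$ before $t$. Their main tasks contribute at most $2Wg_je^{-\alpha L^2}\le6e^{-L}g_j$.

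{\it Short tasks.} All epochs are at least $1$ apart, so these tasks contribute at most $2se^{-s}\le1\le g_j/C$.

By Markov's inequality, $\Prob[Z_t\ge g_j]\le\eta:=6e^{-L}+2/C$. Lemma~\ref{lem:table} completes the proof, because
\begin{equation*}
(1-\eta)f_jT_j\ge1-6e^{-L}-\frac1L-\frac4C\ge1-\varepsilon.\qedhere
\end{equation*}
\end{proof}

The two lemmas give our main result.

\begin{theorem}[Arbitrary conflict graphs]
\label{th:graph}
For every $\varepsilon\in(0,1)$ there is an integer $C_0$ with the following property. From any graph $G$ on $n$ vertices one can compute, in polynomial time, a 1-barrier system with $n$ classes, iid hyperexponential tasks within each class, and $s=\max\{n,C_0\}^{12n}$ workers, together with a positive diagonal matrix $T$, such that
\begin{equation*}
(1-\varepsilon)\STAB(G)\subseteq T\Lambda^-\subseteq T\Lambda^+\subseteq(1+\varepsilon)\STAB(G).
\end{equation*}
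\end{theorem}

Exponentially many workers are necessary for such a statement. If $G$ has no edges, $\STAB(G)$ is the unit cube. The inner bound of Theorem~\ref{th:general} then gives $b_j\ge T_j/(1+\varepsilon)$, and its outer bound gives $\log_2(s+1)\ge n(1-\varepsilon)/(1+\varepsilon)$.

\subsection{Evaluating the Stability Region}

The {\bf capacity} for a traffic mix $\lambda\ne0$ is $\gamma=\max\{c:c\lambda\in\Lambda\}$, where $\Lambda$ is either of the two regions. Approximating it within $\kappa$ means computing a number between $\gamma/\kappa$ and $\gamma$.

\begin{corollary}[Complexity of capacity]
\label{cor:hard}
Consider 1-barrier systems with hyperexponential tasks and no redundancy. Let $s$, the $k_j$, the rational distribution parameters, and a rational mix $\lambda$ be given in binary. The capacity can be approximated within $O(\log s)$ in polynomial time. For every fixed $\delta\in(0,1)$, approximating it within $(\log_2s)^{1-\delta}$ is NP-hard.
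\end{corollary}
\begin{proof}
For hardness, use Theorem~\ref{th:graph} with $\varepsilon=1/2$ and $\lambda_j=1/T_j$. The largest $c$ with $(c,\dots,c)\in\STAB(G)$ is $1/\chi_f$, where $\chi_f$ is the fractional chromatic number of $G$. Thus $1/2\le\gamma\chi_f\le3/2$. By~\cite{lovasz}, the chromatic number $\chi$ satisfies $\chi_f\le\chi\le(1+\ln n)\chi_f$. For large $n$, the stated approximation of $\gamma$ would therefore determine $\chi$ within a factor of
\begin{equation*}
3(1+\ln n)(12n\log_2n)^{1-\delta}\le n^{1-\delta/2}.
\end{equation*}
Zuckerman~\cite{zuck} proved that approximating the chromatic number within $n^{1-\delta'}$ is NP-hard for every $\delta'>0$.

For the algorithm, Theorem~\ref{th:general} shows that it is enough to find each $b_j$ within a constant factor. Drop the index $j$, let $X$ be a task service time, and put $m(u)=(k/g)\Prob[X>u]$. The variable $h(u)$ is binomial with mean $g\,m(u)$. Jensen's inequality bounds $\E[\min\{1,h(u)/g\}]$ from above by $\min\{1,m(u)\}$. From below, it is at least
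\begin{align*}
1-\E\bigl[(1-1/g)^{h(u)}\bigr]&\ge1-e^{-m(u)}\\
&\ge(1-1/e)\min\{1,m(u)\}.
\end{align*}
So $b$ is within a constant factor of
\begin{equation*}
\tilde b=\int_0^\infty\!\min\{1,m(u)\}\,du=\min_{u\ge0}\Bigl\{u+\frac kg\,\E[(X-u)^+]\Bigr\},
\end{equation*}
where the equality holds because $m$ is non-increasing.

We have $\E[X]/s\le\tilde b\le s\E[X]$, and a minimizer is at most $\tilde b$. At any $u\in[\tilde b,2\tilde b]$ the expression in braces is therefore at most $3\tilde b$. It suffices to evaluate it to constant relative accuracy at the points $u=2^r\E[X]/s$, for integers $0\le r\le2\log_2s+1$, and to take the smallest value. For hyperexponential $X$ the expectation is an explicit sum of exponentials, so this takes polynomial time.
\end{proof}

\section{Conclusions}

We have determined, up to additive constants, how accurately a load formula can describe a heterogeneous 1-barrier system under the best scheduler. The worst-case factor is $\ln\ln s$ for exponential tasks, where the formula of Walker and Fidler with class-dependent rates already attains it for jobs without redundancy. For general tasks it is $\log_2s$, compared with at most $2$ when there is also a departure barrier. With hyperexponential tasks, the stability region can encode any conflict graph, and the exponent of $\log s$ cannot be lowered in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

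The constructions use very wide jobs and widely separated time scales. They limit general guarantees, and are not predictions for typical workloads. The hardness result also relies on the binary encoding of $s$. Whether a constant factor is attainable in time polynomial in $s$ itself remains open.

\begin{thebibliography}{99}
\bibitem{wf} B. Walker and M. Fidler, ``Performance and stability of barrier mode parallel systems with heterogeneous and redundant jobs,'' arXiv:2512.14445, 2025.
\bibitem{green80} L. Green, ``A queueing system in which customers require a random number of servers,'' \emph{Oper. Res.}, vol.~28, no.~6, 1980.
\bibitem{green81} L. Green, ``Comparing operating characteristics of queues in which customers require a random number of servers,'' \emph{Manage. Sci.}, vol.~27, no.~1, 1981.
\bibitem{schaack} C. Schaack and R. C. Larson, ``An N server cutoff priority queue where arriving customers request a random number of servers,'' MIT Operations Research Center, Rep. OR 136-85, 1985.
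\bibitem{grosof} I. Grosof, M. Harchol-Balter, and A. Scheller-Wolf, ``Stability for two-class multiserver-job systems,'' arXiv:2010.00631, 2020.
\bibitem{wu} J. Wu et al., ``Starting times for identical jobs whose memory use grows until they end,'' arXiv:2605.00528, 2026.
\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.
\bibitem{arikan} E. Arikan, ``Some complexity results about packet radio networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.
\bibitem{bo} Y. Bo, M. Dawande, W. T. Huh, G. Janakiraman, and M. Nagarajan, ``Determining process capacity: Intractability and efficient special cases,'' \emph{Manuf. Serv. Oper. Manage.}, vol.~21, no.~1, 2019.
\bibitem{fs} U. Feige and C. Scheideler, ``Improved bounds for acyclic job shop scheduling,'' \emph{Combinatorica}, vol.~22, no.~3, 2002.
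\bibitem{ms} M. Mastrolilli and O. Svensson, ``Hardness of approximating flow and job shop scheduling problems,'' \emph{J. ACM}, vol.~58, no.~5, 2011.
\bibitem{das} R. Das and H. Sun, ``Almost tight approximation hardness and online algorithms for resource scheduling,'' arXiv:2509.01086, 2025.
\bibitem{durr} C. D\"urr, Z. Hanz\'alek, C. Konrad, Y. Seddik, R. Sitters, \'O. C. V\'asquez, and G. Woeginger, ``The triangle scheduling problem,'' arXiv:1602.04365, 2016.
\bibitem{lovasz} L. Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, no.~4, 1975.
\bibitem{zuck} D. Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory Comput.}, vol.~3, 2007.
\end{thebibliography}
\end{document}
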